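# What do they have in common? A Factor-Two Threshold for Contrastive Explanations of Unate Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive explanation in the sense of Geibinger et al. consists of two differentiating formulas and a shared context. We show that finding the context is hard even when describing each class is trivial. For two disjoint unate CNF class formulas and CNF outputs, deleting subsumed clauses and sharing nothing gives a global explanation within a factor 2 of the minimum size. We prove that achieving any constant factor below 2 is $\Sigma_2^p$-hard. If one formula is positive and the other negative, the minimum size is known in advance, but it is $\Sigma_2^p$-hard to decide whether the tie-breaking rule puts almost all or almost none of the explanation into the context. The factor 2 is also optimal for the three local problems when minimum explanations of the two sides are supplied with the input. As a by-product, the non-simplified counterfactual problems, whose complexity was left open, are $\Sigma_2^p$-complete for size bounds in unary.

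## 1 Introduction

Explaining why a classifier chooses one class rather than another involves two tasks: accounting for each class, and aligning the two accounts so that their difference becomes visible. Geibinger, Jaakkola, Kuusisto, Liu and Vilander [6] combine these tasks in one optimization problem. Their explanations are triples $(\theta,\theta',\chi)$, where $\theta\land\chi$ accounts for one class and $\theta'\land\chi$ for the other. The total size is minimized, and ties are broken in favour of a large context $\chi$.

They prove several problems of this kind $\Sigma_2^p$-complete in propositional logic. The hardness, however, comes from problems about a single formula. For instance, their reduction to the global problem contrasts a formula with $\bot$, so the context plays no role. This leaves room for a natural improvement: the complexity might drop for classifiers whose classes are individually easy to explain. For such classifiers, explaining each side separately and setting $\chi=\top$ is already within a factor 2 of the optimum. We ask whether one can do better.

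Our main result gives a negative answer for unate CNF-formulas, in which each feature counts either always for or always against the class. Such a formula is minimized by deleting its subsumed clauses. Nevertheless, for two disjoint unate CNF-formulas and CNF outputs, the global problem is $\Sigma_2^p$-hard to approximate within any constant factor below 2 (Theorem 4.3). Unless the polynomial hierarchy collapses, even a polynomial-time algorithm with a SAT oracle cannot guarantee a better constant than the algorithm that shares nothing.

We then isolate the tie-breaking rule. If one formula has only positive literals and the other only negative ones, sharing nothing has exactly the minimum size. Even so, it is $\Sigma_2^p$-hard to tell whether the context makes up almost all or almost none of the prescribed output (Theorem 4.4). Both results need many features that count for one class and against the other, since with boundedly many the problem is solvable in polynomial time (Proposition 4.6).

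The source of the hardness is that a context clause can merge a clause of one class with a clause of the other. Both original clauses must then be derived again, and these derivations must not be circular. We exploit this through a gap theorem for hitting directed cycles that avoid forbidden sets (Theorem 3.2).

Finally, we obtain the same threshold for the three local problems of [6] when minimum explanations of both sides are given (Theorem 5.2). For two of them, beating the factor 2 is NP-hard already for disjoint read-once classifiers (Theorem 5.4).

**Related Work** Umans proved that two-level minimization is $\Sigma_2^p$-complete [19] and hard to approximate within polynomial factors [18]; see also [4]. For unrestricted formulas, completeness was shown under Turing reductions by Buchfuhrer and Umans [2] and recently under many-one reductions by Jaakkola [9]. These results concern formulas that are themselves hard to minimize, whereas ours are given in minimum form by a classical theorem of Quine [15]. The minimization of a single monotone formula is studied in [7].

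After negation, the global problem becomes two-level minimization of a two-output function in which shared terms are counted once, a familiar task in logic synthesis [17]. Multi-output circuit minimization from truth tables is NP-hard under randomized reductions [8]. We know of no earlier hardness result for two unate outputs. The complexity of maximizing commonality or minimizing difference has also been studied for contrastive explanations in description logics, under different definitions [10, 13].

Several of our tools are borrowed. Lemma 3.1 is a version of Umans's gap amplification by dispersers [18], with a pruned search tree as in work on sparse sets [12]. Encoding satisfiability by paths with forbidden pairs goes back to [5]. We also use the pseudorandomness of inner products [3], the standard greedy embedding into pseudorandom graphs [11], and blocks of symbols as weights [2]. A recent preprint shows that ordinary directed feedback vertex set is NP-hard to approximate within any constant [14]. That problem lies in NP, so it cannot supply the second-level gap needed here.

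## 2 Preliminaries

The **size** of a propositional formula is its number of occurrences of proposition symbols. We treat clauses and partial assignments as sets of literals, and CNF-formulas as sets of clauses. We write $[n]=\{1,\dots,n\}$. Formulas $\varphi,\psi$ are **disjoint** if $\varphi\land\psi$ is unsatisfiable. In that case $\varphi\land\neg\psi\equiv\varphi$ and $\neg\varphi\land\psi\equiv\psi$.

**Definition 2.1** ([6])**.** Let $S,S'$ be finite sets of formulas. For each problem below, a triple $(\theta,\theta',\chi)$ is a **candidate** if $\gamma=\theta\land\chi$ meets the left condition and $\gamma'=\theta'\land\chi$ meets the right condition.

| Problem | Left condition | Right condition |
|---|---|---|
| global contrastive explanation | $\gamma\equiv\varphi\land\neg\psi$ | $\gamma'\equiv\neg\varphi\land\psi$ |
| contrastive explanation | $S\models\gamma\models\varphi\land\neg\psi$ | $S'\models\gamma'\models\neg\varphi\land\psi$ |
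| counterfactual contrastive explanation | $S\models\gamma\models\varphi\land\neg\psi$ | $\gamma'\models\neg\varphi\land\psi$, and $\gamma'$ is satisfiable iff $S$ is |
| counterfactual difference | $S\equiv\gamma\models\varphi\land\neg\psi$ | as in the previous row |

The **cost** of a candidate is $\mathrm{size}(\theta)+\mathrm{size}(\theta')+\mathrm{size}(\chi)$, and $\mathrm{opt}$ denotes the minimum cost. An **output** is a candidate of cost $\mathrm{opt}$ that maximizes $\mathrm{size}(\chi)$ among such candidates.

We call the first problem **global** and the other three **local**. Following [6], candidates consist of CNF-formulas unless stated otherwise. We may assume that they have no tautological clauses.

The **separate cost** $N$ of an input is the minimum size of a formula meeting the left condition plus the minimum size of one meeting the right condition. Every candidate costs at least as much as either summand, and two minimum formulas form a candidate with $\chi=\top$. Hence
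$$N/2\le \mathrm{opt}\le N.$$

For $0<\varepsilon<1/4$, the **$\varepsilon$-gap problem** is to distinguish inputs with $\mathrm{opt}\le(\frac12+\varepsilon)N$ from inputs with $\mathrm{opt}\ge(1-\varepsilon)N$. When $N$ is known, an approximation of $\mathrm{opt}$ within a constant factor below 2 solves this problem for all sufficiently small $\varepsilon$.

A CNF-formula with nonempty clauses is **unate** if no symbol occurs in it with both signs. It is **positive** or **negative** if all its literals are. It is **reduced** if no clause contains another. We write $\mathrm{lit}(\varphi)$ for the set of literals of $\varphi$. The next lemma is classical [15].

**Lemma 2.2.** *Let $\varphi$ be a reduced unate CNF-formula.*

1. *A non-tautological clause follows from $\varphi$ iff it contains a clause of $\varphi$.*
2. *If $\gamma\equiv\varphi$ is in CNF, then for every $C\in\varphi$ there is $E\in\gamma$ with $E\cap\mathrm{lit}(\varphi)=C$.*

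*Proof.* If a non-tautological clause $E$ contains no clause of $\varphi$, falsify $E$ and make all literals of $\mathrm{lit}(\varphi)\setminus E$ true. This satisfies $\varphi$, which proves the nontrivial direction of 1.

For 2, falsify $C$ and make the other literals of $\varphi$ true. Some $E\in\gamma$ is then false, so $E\cap\mathrm{lit}(\varphi)\subseteq C$. By 1, $E$ contains a clause of $\varphi$. This clause is $C$, because $\varphi$ is reduced. $\square$

In particular, a reduced unate formula is a minimum-size CNF-formula. For the global problem on disjoint reduced unate formulas, we therefore have $N=\mathrm{size}(\varphi)+\mathrm{size}(\psi)$.

## 3 Cycles that Avoid Forbidden Sets

In this section we construct the combinatorial gap behind our lower bounds. Throughout the paper, $\Phi=\exists x\,\forall y\,\xi(x,y)$ is an instance of the $\Sigma_2^p$-complete problem $\Sigma_2\mathrm{SAT}$, and $\kappa\ge2$ is an integer. All constructions from $\Phi$ take time polynomial in $|\Phi|$ and $\kappa$.

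### 3.1 A Hitting Problem with a Gap

Given a formula $\Gamma(z_1,\dots,z_L)$ and $M\le L$, call a set $B\subseteq[M]$ **accepted** if $\Gamma$ has a model $\beta$ with $B=\{i\le M\mid\beta_i=1\}$.

**Lemma 3.1.** *From $\Phi$ and $\kappa$ one can construct $L\ge M\ge\kappa$ and a 3-CNF-formula $\Gamma(z_1,\dots,z_L)$ such that $\emptyset$ is not accepted and the following hold.*

1. *If $\Phi$ is true, some $T\subseteq[M]$ with $|T|\le M/\kappa$ meets every accepted set.*
2. *If $\Phi$ is false, every $B\subseteq[M]$ with $|B|\ge M/\kappa$ is accepted.*

*Proof.* Let $x$ have $n$ bits, put $h=\kappa(n+2)$, and let $r$ be the least prime with $r\ge\kappa(n+1)h$. Put $M=r^3$ and identify $[M]$ with $\mathbb F_r^3$. For a binary string $\sigma$ of length $j\le n$, define
$$P_\sigma(X)=X^j+\sum_{i=1}^j\sigma_iX^{i-1},\qquad R_\sigma=\big\{(a,b,c)\mid bP_\sigma(a)+c\in\{0,\dots,h-1\}\big\}.$$

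Each $R_\sigma$ has density $\mu=h/r$. The polynomials of two distinct strings agree on at most $n$ values of $a$. For any other $a$, the two values $bP_\sigma(a)+c$ are independent and uniform when $b,c$ are uniform. Hence the intersection of the two sets has density at most $\mu^2+n\mu/r$.

Take any $r$ distinct strings and count how many of their sets contain a uniformly random point. This count has mean $h$ and variance at most $r\mu+r^2\cdot n\mu/r=(n+1)h$. By Chebyshev's inequality, it is zero with probability at most $(n+1)/h<1/\kappa$. Thus

$(*)$ if $|B|\ge M/\kappa$, then $B\cap R_\sigma=\emptyset$ for fewer than $r$ strings $\sigma$.

Call $\sigma$ *alive* for $B$ if $B\cap R_\rho=\emptyset$ for every prefix $\rho$ of $\sigma$, including $\sigma$ itself. Consider the following nondeterministic polynomial-time test of $B$.

- Reject if $B=\emptyset$.
- Compute the alive strings by increasing length, and reject if some length has $r$ or more of them.
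- For each alive $x$ of length $n$, guess $y$ and check that $\xi(x,y)$ is false. Accept if all checks succeed.

The Cook–Levin construction turns this test into a 3-CNF-formula $\Gamma$ with nonempty clauses that accepts the same sets.

If $x^*$ witnesses $\Phi$, let $T$ be the union of the sets $R_\rho$ over the $n+1$ prefixes of $x^*$. Its density is at most $(n+1)h/r\le1/\kappa$. If $B$ misses $T$, then $x^*$ is alive and the test cannot accept. This proves 1. If $\Phi$ is false, every $x$ has a suitable $y$, so 2 follows from $(*)$. $\square$

### 3.2 From Accepted Sets to Cycles

Consider a directed graph with a family $\mathcal F$ of **forbidden** vertex sets. A vertex set is **admissible** if it contains no member of $\mathcal F$. We identify a directed cycle with its vertex set.

We want admissible cycles to spell out models of $\Gamma$. A separate gadget for each variable would not give a gap, since deleting one small gadget would destroy all such cycles. We instead write the variables on the arcs of a pseudorandom graph, where every large vertex set can spell out the required assignment.

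**Theorem 3.2.** *From $\Phi$ and $\kappa$ one can construct a loopless directed graph on a set $V$ of $m\ge\kappa$ vertices, and a family $\mathcal F$ of sets of two to six vertices, such that the following hold.*

1. *If $\Phi$ is true, some $T\subseteq V$ with $|T|\le m/\kappa$ meets every admissible cycle.*
2. *If $\Phi$ is false, every $A\subseteq V$ with $|A|\ge m/\kappa$ contains an admissible cycle.*

*Proof.* Apply Lemma 3.1 with $2\kappa$ in place of $\kappa$. Let $q$ be the least prime with $q\ge12L^2$. Note that $L\ge4$ and $q\ge16\kappa$. Put $V=[M]\times\mathbb F_q^{10}$, and call $\{i\}\times\mathbb F_q^{10}$ *block $i$*. For $v=(i,a)$ and $v'=(i',a')$, let
$$\omega(v,v')=\sum_{j=1}^5\big(a_ja'_{j+5}-a_{j+5}a'_j\big)\in\mathbb F_q.$$

Let $\Lambda=\{1,\dots,2L\}\subseteq\mathbb F_q$, and draw an arc $v\to v'$ iff $\omega(v,v')\in\Lambda$. The form $\omega$ is skew-symmetric, $0\notin\Lambda$ and $\Lambda\cap-\Lambda=\emptyset$, so there are no cycles of length one or two. Write the value of an arc uniquely as $2i-1+b$ with $i\in[L]$ and $b\in\{0,1\}$. We say that the arc has *position* $i$ and *asserts* $z_i=b$.

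The forbidden sets are the sets of endpoints of the following configurations.

- **(F1)** An arc that asserts $z_i=1$ for some $i\le M$ and whose tail is not in block $i$.
- **(F2)** Two arcs $v\to v'\to v''$ with positions $i$ and $j$, where $j\not\equiv i+1\pmod L$.
- **(F3)** For some clause of $\Gamma$, one arc for each of its literals, asserting that this literal is false.

*Proof of 1.* Take an admissible cycle. By (F2), every position occurs on it. Choose one arc of each position. By (F3), their assertions form a model $\beta$ of $\Gamma$. The set $T_0\subseteq[M]$ given by Lemma 3.1 therefore contains some $i$ with $\beta_i=1$. By (F1), the cycle visits block $i$. Hence $T=T_0\times\mathbb F_q^{10}$ is as required.

*Proof of 2.* Let $B$ be the set of indices of the blocks in which $A$ has density at least $1/(2\kappa)$. Then $|B|\ge M/(2\kappa)$, so $B$ is accepted through some model $\beta$ of $\Gamma$. For $i\in B$, let $A_i$ be the part of $A$ in block $i$. Fix $i_0\in B$ and put $A_i=A_{i_0}$ for $i\in[L]\setminus B$. We will find $v_i\in A_i$ such that, with indices modulo $L$,
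$$\omega(v_i,v_{i+1})=2i-1+\beta_i,\qquad \omega(v_i,v_j)\notin\Lambda\cup-\Lambda\quad\text{for } j\notin\{i-1,i,i+1\}.\tag{1}$$

Let $Y$ be a nonempty subset of one block, and let $n_\lambda(v)$ count the $y\in Y$ with $\omega(v,y)=\lambda$. Call $v$ *typical* for $Y$ if
$$\frac{|Y|}{2q}\le n_\lambda(v)\le\frac{3|Y|}{2q}\qquad\text{for all }\lambda\in\mathbb F_q.$$
For distinct $y,y'\in Y$, the equation $\omega(v,y)=\omega(v,y')$ is a nontrivial linear equation, so it has $q^9$ solutions $v$ in each block. Summing over the vertices $v$ of any one block gives
$$\sum_v\sum_\lambda\Big(n_\lambda(v)-\frac{|Y|}q\Big)^2=q^{10}|Y|+q^9|Y|(|Y|-1)-q^9|Y|^2\le q^{10}|Y|.$$
An atypical vertex contributes more than $|Y|^2/(4q^2)$. So each block has at most $4q^{12}/|Y|$ vertices that are atypical for $Y$.

Start with $Y_j=A_j$ for all $j$. For $i=1,\dots,L$, choose $v_i\in Y_i$ typical for every current $Y_j$ with $j>i$. Then restrict each such $Y_j$ to the vertices that satisfy (1) with respect to $v_i$.

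If $i$ and $j$ are cyclically adjacent, one value of $\omega$ is prescribed, and at least a $1/(2q)$ fraction of $Y_j$ survives. This happens at most twice for each $j$. Otherwise $4L$ values are excluded, and at least a $1-6L/q$ fraction survives. Thus at every stage
$$|Y_j|\ge\frac{q^{10}}{2\kappa}\cdot\frac1{4q^2}\cdot\Big(1-\frac{6L^2}q\Big)\ge\frac{q^8}{16\kappa}\ge q^7.$$
At most $4Lq^5<q^7$ vertices of $Y_i$ are therefore atypical for some later set, so every choice can be made.

By (1), $v_i\to v_j$ is an arc exactly when $j\equiv i+1\pmod L$. The vertices are thus distinct and form an induced cycle in $A$. Any forbidden set inside it would have to come from its own arcs. Configuration (F1) does not occur, because $v_i$ lies in block $i$ for $i\in B$. Configuration (F2) does not occur, because the positions are consecutive. Configuration (F3) does not occur, because $\beta\models\Gamma$. Hence the cycle is admissible. $\square$

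## 4 The Case of Unate Classifiers

We now turn to the global problem, with candidates in CNF. We first relate cycles to contexts, and then treat the two optimization criteria in turn.

### 4.1 Merging Clauses

**Example 4.1.** Let $\varphi=u\land(w\lor p)\land(w\lor q)$ and $\psi=\neg u\land(w\lor\neg p)\land(w\lor\neg q)$. These formulas have no common clause, and $N=10$. Merging $w\lor q$ with $w\lor\neg p$ gives the candidate
$$\theta=u\land(w\lor p),\qquad\theta'=\neg u\land(w\lor\neg q),\qquad\chi=w\lor\neg p\lor q$$
of cost 9. Each side recovers its missing clause by resolution. We cannot also merge $w\lor p$ with $w\lor\neg q$: when $w$ is false, $p$ and $q$ would be supported only by each other. $\blacksquare$

Fix the graph and the family $\mathcal F$ of Theorem 3.2, keeping only the inclusion-minimal members of $\mathcal F$. Introduce a symbol $u$ and symbols $p_v,s_v,t_v$ for $v\in V$, and define
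$$\begin{aligned}
\alpha&=u\land\bigwedge_{F\in\mathcal F}\ \bigvee_{v\in F}p_v\ \land\ \bigwedge_{v\in V}\big((p_v\lor s_v)\land(p_v\lor t_v)\big),\\
\alpha'&=\neg u\land\bigwedge_{v\in V}(\neg p_v\lor\neg s_v\lor\neg t_v),\\
D_v&=\neg s_v\lor\neg t_v\lor\bigvee_{v\to v'}\neg p_{v'}.
\end{aligned}$$

**Lemma 4.2.**

1. *If $A\subseteq V$ contains no admissible cycle, then*
$$\alpha\land\bigwedge_{v\notin A}p_v\land\bigwedge_{v\in A}(p_v\lor D_v)\ \models\ \bigwedge_{v\in V}p_v.$$
2. *For every admissible cycle $Z$, there is an assignment $a_Z$ that satisfies $\alpha$ and every $D_v$, and makes $p_v$ false exactly for $v\in Z$.*

*Proof.* For 1, take a model of the left-hand side, and let $Z$ be the set of $v$ for which $p_v$ is false. Then $Z\subseteq A$, and $\alpha$ ensures that $Z$ is admissible. For $v\in Z$, the symbols $s_v,t_v$ and the clause $D_v$ are true, so $v$ has an out-neighbour in $Z$. A nonempty $Z$ would therefore contain a cycle, which would be admissible. Hence $Z=\emptyset$.

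For 2, make $u$ true. Set $(p_v,s_v,t_v)=(0,1,1)$ for $v\in Z$, and $(p_v,s_v,t_v)=(1,0,0)$ otherwise. Admissibility gives $\alpha$. For $v\notin Z$, the clause $D_v$ holds through $\neg s_v$. For $v\in Z$, it holds through the successor of $v$ on the cycle. $\square$

### 4.2 Minimizing the Total Size

**Theorem 4.3.** *For every fixed $0<\varepsilon<1/4$, the $\varepsilon$-gap problem for global contrastive explanations of disjoint reduced unate CNF-formulas, with CNF outputs, is $\Sigma_2^p$-hard. Consequently, on these inputs, deciding whether $\mathrm{opt}\le k$ is $\Sigma_2^p$-complete, and approximating $\mathrm{opt}$ within any constant factor below 2 is $\Sigma_2^p$-hard. The candidate $(\varphi,\psi,\top)$ achieves the factor 2.*

*Proof.* Take $\kappa\ge1/\varepsilon$. Let $W=w_1\lor\dots\lor w_K$ for fresh symbols $w_j$, and put
$$\varphi=\alpha\land\bigwedge_{v\in V}(W\lor p_v),\qquad\psi=\alpha'\land\bigwedge_{v\in V}(W\lor D_v).$$
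Choose $K$ to be the total number of occurrences of symbols other than the $w_j$ in $\varphi$ and $\psi$.

Both formulas are unate, and $u$ makes them disjoint. The formula $\varphi$ is reduced because the members of $\mathcal F$ are incomparable and have at least two vertices. The formula $\psi$ is reduced because $s_v$ occurs only in the clauses indexed by $v$, and $\neg p_v\notin D_v$. Thus $N=(2m+1)K$.

Suppose that $\Phi$ is true. Take $T$ from Theorem 3.2 and put $A=V\setminus T$. Define
$$\theta=\alpha\land\bigwedge_{v\in T}(W\lor p_v),\qquad\theta'=\alpha'\land\bigwedge_{v\in T}(W\lor D_v),\qquad\chi=\bigwedge_{v\in A}(W\lor p_v\lor D_v).$$
Clearly $\varphi\models\theta\land\chi$ and $\psi\models\theta'\land\chi$. A model of $\theta\land\chi$ satisfies $\varphi$ immediately if it satisfies $W$, and by Lemma 4.2(1) otherwise. Resolving $W\lor p_v\lor D_v$ with $\neg p_v\lor\neg s_v\lor\neg t_v$ gives $W\lor D_v$, so $\theta'\land\chi\models\psi$. The triple is therefore a candidate. Using $m\ge\kappa$, we get
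$$\mathrm{opt}\le N-|A|K\le(m+1+m/\kappa)K\le(1+2/\kappa)mK\le(\tfrac12+\varepsilon)N.$$

Now suppose that $\Phi$ is false, and let $(\theta,\theta',\chi)$ be any candidate. By Lemma 2.2(2), $\theta'\land\chi$ has $m$ distinct clauses $E_v$, where $E_v$ contains $W\lor D_v$. Let $\mathcal E$ be the set of clauses of $\theta\land\chi$ that contain some $W\lor p_v$ but contain no clause $D_{v'}$. None of the $E_v$ belongs to $\mathcal E$. For each $E\in\mathcal E$, choose one vertex $v$ with $p_v\in E$, and let $T$ be the set of chosen vertices.

We claim that $T$ meets every admissible cycle $Z$. Extend $a_Z$ by making all $w_j$ false. This assignment falsifies $\varphi$, so it falsifies a clause $E$ of $\theta\land\chi$. By Lemma 2.2(1), $E$ contains a clause of $\varphi$. As $\alpha$ is true, that clause has the form $W\lor p_v$. As every $D_{v'}$ is true, $E$ contains none of them. Hence $E\in\mathcal E$. All literals of $E$ are false, so its chosen vertex lies in $Z$. This proves the claim.

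By Theorem 3.2(2), $|V\setminus T|<m/\kappa$, so $|\mathcal E|\ge|T|>m-m/\kappa$. The candidate thus has more than $2m-m/\kappa$ distinct clauses containing $W$. Its cost is at least
$$(2m-m/\kappa)K=N-(1+m/\kappa)K\ge N-2mK/\kappa\ge(1-\varepsilon)N.$$

Finally, $\mathrm{opt}\le N$. To decide whether $\mathrm{opt}\le k$, it therefore suffices to guess a polynomial-size triple and check the two equivalences in coNP. $\square$

### 4.3 Maximizing the Context

The savings in Theorem 4.3 come from the symbols $w_j$, which have the same sign in both formulas. Without such symbols nothing can be saved, but the secondary criterion still favours merging clauses.

**Theorem 4.4.** *Consider the global problem with CNF outputs on disjoint reduced CNF-formulas, where $\varphi$ is positive and $\psi$ is negative. Then $\mathrm{opt}=N$. For every fixed $0<\varepsilon<1/2$, it is nevertheless $\Sigma_2^p$-hard to distinguish inputs whose outputs have $\mathrm{size}(\chi)\ge(1-\varepsilon)N$ from those whose outputs have $\mathrm{size}(\chi)\le\varepsilon N$.*

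*Proof.* By Lemma 2.2(2), every candidate has at least $\mathrm{size}(\varphi)$ positive and at least $\mathrm{size}(\psi)$ negative literal occurrences. Hence $\mathrm{opt}=N$. A candidate of cost $N$ has no occurrences beyond those supplied by that lemma. Together with Lemma 2.2(1), this gives the following.

$(\dagger)$ In a candidate of cost $N$, taking positive parts is a bijection from the clauses of $\theta\land\chi$ to those of $\varphi$. Likewise, taking negative parts is a bijection from the clauses of $\theta'\land\chi$ to those of $\psi$.

For the reduction, take $\kappa\ge4/\varepsilon$, a fresh symbol $e$, and $W^-=\neg w_1\lor\dots\lor\neg w_K$. Put
$$\begin{aligned}
\varphi&=\alpha\land\bigwedge_{j=1}^K w_j\land\bigwedge_{v\in V}(e\lor p_v),\\
\psi&=\alpha'\land\bigwedge_{v\in V}(\neg e\lor\neg s_v\lor\neg t_v)\land\bigwedge_{v\in V}(W^-\lor D_v).
\end{aligned}$$
These formulas are disjoint and reduced, as before. Again let $K$ be the total number of occurrences of symbols other than the $w_j$. Then $N=(m+2)K$.

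Suppose that $\Phi$ is true, and let $A=V\setminus T$ with $T$ from Theorem 3.2. For each $v\in A$, merge $e\lor p_v$ and $W^-\lor D_v$ into one clause of $\chi$. Put the remaining clauses of $\varphi$ into $\theta$, and those of $\psi$ into $\theta'$. Clearly $\varphi\models\theta\land\chi$ and $\psi\models\theta'\land\chi$.

Every model of $\theta\land\chi$ falsifies $W^-$. It satisfies $\varphi$ immediately if $e$ is true, and by Lemma 4.2(1) otherwise. In $\theta'\land\chi$, resolution on $e$ and on $p_v$ recovers $W^-\lor D_v$. We thus have a candidate of cost $N$. Every output has a context at least as large as this one, so
$$\mathrm{size}(\chi)\ge(m-m/\kappa)K=N-(2+m/\kappa)K\ge(1-3/\kappa)N\ge(1-\varepsilon)N.$$

Now suppose that $\Phi$ is false, and take any candidate of cost $N$. Consider a clause $C\lor W^-\lor D_v$ of $\chi$, where $C\in\varphi$. We claim that $C\subseteq\{u,e,p_v\}$.

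Otherwise, pick $y\in C\setminus\{u,e,p_v\}$. Make $y$ and the symbols of $W^-\lor D_v$ true, and all other symbols false. Then $u$, $e$ and $p_v$ are false. For each $v'\ne v$, at least one of $s_{v'},t_{v'}$ is false. So $W^-\lor D_v$ is the only false clause of $\psi$. The unique clause of $\theta'\land\chi$ with this negative part is satisfied by $y$. By $(\dagger)$, the assignment satisfies $\theta'\land\chi$ but not $\psi$, a contradiction.

Hence $C$ is either $u$ or $e\lor p_v$. By $(\dagger)$, the first case occurs for at most one $v$. Let $A$ be the set of vertices for which the second case occurs.

Suppose that $A$ contains an admissible cycle $Z$. Extend $a_Z$ by making $e$ false and all $w_j$ true. The false clauses of $\varphi$ are exactly the $e\lor p_v$ with $v\in Z$. The corresponding clauses of $\theta\land\chi$ contain $D_v$ and are true. By $(\dagger)$, the assignment satisfies $\theta\land\chi$ but not $\varphi$, again a contradiction.

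Thus $|A|<m/\kappa$. The context has at most $(|A|+1)K$ occurrences of literals $\neg w_j$, and the whole candidate has only $2K$ occurrences of other literals. Therefore
$$\mathrm{size}(\chi)\le(m/\kappa+3)K\le4N/\kappa\le\varepsilon N.\qquad\square$$

It follows that on these inputs, both $\mathrm{size}(\chi)$ and $\mathrm{size}(\theta)+\mathrm{size}(\theta')$ of an output are $\Sigma_2^p$-hard to approximate within any constant factor.

**Remark 4.5.** The reductions are polynomial in $\kappa$, so we may take $\kappa=|\Phi|$, after padding short instances. Then $\kappa\le N\le\kappa^{O(1)}$. Hence Theorems 4.3 and 4.4 also hold with $\varepsilon=N^{-c}$ for some constant $c>0$.

### 4.4 Few Contested Symbols

Call a symbol **contested** if it occurs in $\varphi$ and $\psi$ with opposite signs. Our reductions use many contested symbols, and the next result explains why.

**Proposition 4.6.** *For disjoint unate CNF-formulas with $d$ contested symbols, a CNF output of the global problem can be computed in time $2^{O(3^d)}$ times a polynomial in the input size.*

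*Proof.* Reduce both formulas, and flip signs so that uncontested symbols occur only positively. In a minimum-cost candidate, each clause is a clause of $\varphi$, a clause of $\psi$, or a union of one of each. Otherwise Lemma 2.2(1) would let us shorten it. So we need only consider triples in which uncontested symbols occur positively. Call the set of uncontested symbols of a clause its *type*.

Assume that $\varphi\models\theta\land\chi$. We claim that $\theta\land\chi\models\varphi$ iff the following holds for every type $U$: the type-$U$ clauses of $\theta\land\chi$, together with the clauses of $\varphi$ whose types are proper subsets of $U$, entail the type-$U$ clauses of $\varphi$.

Sufficiency follows by induction on $|U|$. For necessity, take a counterexample for $U$ and make all uncontested symbols outside $U$ true. It remains a counterexample. Clauses of $\theta\land\chi$ whose types are not contained in $U$ are now true. Those of type $U$ are true by assumption, and those of smaller type are true by Lemma 2.2(1). Hence $\theta\land\chi\not\models\varphi$, proving the claim. The same holds for $\theta'\land\chi$ and $\psi$.

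The conditions for different types are independent, and both objectives are additive. Types absent from the input need no clauses. For each remaining type, there are $3^d$ possible clauses and at most $8^{3^d}$ ways to place them in the three formulas. We test each placement using Lemma 2.2(1) and the $2^d$ assignments to the contested symbols, with the symbols of the type set to false. We keep a best valid placement for each type. $\square$

## 5 Local and Counterfactual Explanations

The same threshold holds for the local problems, with shorter proofs. The results of this section hold both for CNF outputs and for arbitrary propositional outputs.

**Lemma 5.1.** *Let $s$ be a model of $\gamma$. Let $I$ be the set of literals that occur in the negation normal form of $\gamma$ and are true under $s$. Then $I\models\gamma$. Consequently, if $\theta\land\chi$ and $\theta'\land\chi$ are satisfiable for some candidate, there are partial assignments $I\models\varphi$ and $I'\models\psi$ such that $|I\cup I'|$ is at most the cost of that candidate.*

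*Proof.* A formula in negation normal form is monotone in its literal occurrences. Every occurrence that is true under $s$ stays true under every extension of $I$. For the second claim, apply this to both sides. Each literal of $I\cup I'$ occurs in the negation normal form of $\theta$, $\theta'$ or $\chi$. $\square$

**Theorem 5.2.** *For each of the three local problems and every fixed $0<\varepsilon<1/4$, the $\varepsilon$-gap problem is $\Sigma_2^p$-hard. This holds even if $S$ and, where present, $S'$ are partial assignments, and minimum formulas for the left and right conditions are supplied with the input.*

*Proof.* Apply Lemma 3.1 with $\kappa\ge1/\varepsilon$. Let $\bar z^{\,1},\dots,\bar z^{\,2M+3}$ be disjoint copies of $(z_{M+1},\dots,z_L)$, and put
$$\varphi=u\land\bigwedge_{i=1}^Mx_i,\qquad\psi=\neg u\land\bigwedge_{i=1}^M(x_i\lor x_i')\land\bigwedge_{j=1}^{2M+3}\neg\Gamma(\neg x_1',\dots,\neg x_M',\bar z^{\,j}).$$
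Let $S=\{u,x_1,\dots,x_M\}$ and $S'=\{\neg u,x_1,\dots,x_M,x_1',\dots,x_M'\}$.

The formula $\varphi$ meets the left condition. Since $\emptyset$ is not accepted, $\neg u\land\bigwedge_ix_i'$ meets the right condition. A partial assignment entailing $\varphi$ contains $S$. One entailing $\psi$ contains $\neg u$ and, for each $i$, one of $x_i,x_i'$. By Lemma 5.1, both formulas are therefore of minimum size, and $N=2M+2$.

If $\Phi$ is true, take $T$ from Lemma 3.1 and put
$$\theta=u\land\bigwedge_{i\in T}x_i,\qquad\theta'=\neg u\land\bigwedge_{i\in T}x_i',\qquad\chi=\bigwedge_{i\notin T}x_i.$$
In a model of $\theta'\land\chi$, the set of $i$ with $x_i'$ false misses $T$ and is not accepted. Hence $\theta'\land\chi\models\psi$, and the triple is a candidate for all three problems. Its cost is $M+2+|T|\le N/2+2M/\kappa\le(\frac12+\varepsilon)N$.

If $\Phi$ is false, apply Lemma 5.1 to an optimal candidate. Since $|I'|\le\mathrm{opt}\le2M+2$, some copy $\bar z^{\,j}$ is not mentioned by $I'$. Let $B=\{i\mid x_i'\notin I'\}$. If $B$ were accepted, we could extend $I'$ by making $x_i'$ false for $i\in B$ and choosing $\bar z^{\,j}$ to satisfy the $j$th copy of $\Gamma$. This contradicts $I'\models\psi$, so $|B|<M/\kappa$. The set $I\cup I'$ contains $S$, $\neg u$ and all $x_i'$ with $i\notin B$. Therefore $\mathrm{opt}\ge N-|B|\ge(1-\varepsilon)N$. $\square$

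The complexity of the counterfactual problems without the restriction to partial assignments was left open in [6]. For unary bounds, the answer now follows directly.

**Corollary 5.3.** *For both counterfactual problems, deciding whether there is a candidate of cost at most $k$, with $k$ in unary, is $\Sigma_2^p$-complete.*

*Proof.* Hardness follows from Theorem 5.2 with $\varepsilon=1/8$ and $k=\lfloor3N/4\rfloor$. For membership, guess the triple, which has polynomial length once constants and double negations are simplified. Then either guess models of both $S$ and $\theta'\land\chi$, or claim that both are unsatisfiable. All remaining checks are in coNP. $\square$

A formula is **read-once** if each symbol occurs in it at most once. For such a formula, a smallest partial assignment entailing it can be found bottom-up in negation normal form, by adding at conjunctions and minimizing at disjunctions. The same works for subsets of a given assignment. By Lemma 5.1, the factor 2 is therefore achievable in polynomial time on the inputs of the next theorem.

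We use the hardness of label cover [1, 16]. An instance is a bipartite graph with sides $X,Y$ and edge set $H$, with a map $f_{ab}\colon\Sigma\to\Sigma'$ for each edge $ab$. Labels $\sigma_a\in\Sigma$ and $c_b\in\Sigma'$ satisfy $ab$ if $f_{ab}(\sigma_a)=c_b$. For every $\varepsilon>0$, there are finite $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most $\varepsilon|H|$ can.

**Theorem 5.4.** *For the contrastive explanation problem and the counterfactual contrastive explanation problem, and every fixed $0<\varepsilon<1/4$, the $\varepsilon$-gap problem is NP-hard when $\varphi,\psi$ are disjoint read-once formulas and $S$ and, where present, $S'$ are total assignments.*

*Proof.* We may assume that the graph has no isolated vertices and, by taking disjoint copies, that $|H|\ge1/\varepsilon$. Define the read-once formulas
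$$\begin{aligned}
\varphi&=u\land\bigwedge_{a\in X}\ \bigvee_{\sigma\in\Sigma}\ \bigwedge_{b:\,ab\in H}x_{ab,\sigma},\\
\psi&=\neg u\land\bigwedge_{b\in Y}\ \bigvee_{c\in\Sigma'}\ \bigwedge_{a:\,ab\in H}\Big(y_{ab,c}\lor\bigvee_{\sigma:\,f_{ab}(\sigma)=c}x_{ab,\sigma}\Big).
\end{aligned}$$
Let $S$ make every symbol true, and let $S'$ differ from $S$ only at $u$.

An inclusion-minimal partial assignment entailing $\varphi$ consists of $u$ and the symbols $x_{ab,\sigma_a}$ for some labelling of $X$. One entailing $\psi$ consists of $\neg u$ and, for some labelling of $Y$, one symbol from the disjunction indexed by $(ab,c_b)$ for each edge $ab$. These are subsets of $S$ and $S'$, respectively, so $N=2|H|+2$.

Two such sets share at most one symbol per edge, and only if that edge is satisfied. If at most $\varepsilon|H|$ edges can be satisfied, Lemma 5.1 thus gives $\mathrm{opt}\ge N-\varepsilon|H|\ge(1-\varepsilon)N$. If some labelling satisfies all edges, then $(u,\neg u,\bigwedge_{ab\in H}x_{ab,\sigma_a})$ is a candidate of cost $N/2+1\le(\frac12+\varepsilon)N$. $\square$

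## 6 Conclusion

We have shown that the shared context of a contrastive explanation is a source of $\Sigma_2^p$-hardness in its own right. For disjoint unate CNF class formulas with CNF outputs, sharing nothing gives the best constant approximation factor available in polynomial time, even with an NP oracle, unless the polynomial hierarchy collapses. The tie-breaking rule remains hard when the minimum size is known. The same factor 2 governs the local problems once both sides have been explained separately.

Our unate constructions use long clauses and rely on the outputs being in CNF. We leave open the approximation threshold of the global problem for clauses of bounded width and for unrestricted output formulas.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45(3), 1998.

[2] D. Buchfuhrer and C. Umans. The complexity of Boolean formula minimization. *J. Comput. Syst. Sci.* 77(1), 2011.

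[3] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17(2), 1988.

[4] K. Dick and C. Umans. Improved inapproximability factors for some $\Sigma_2^p$ minimization problems. ECCC TR09-107, 2009.

[5] H. N. Gabow, S. N. Maheshwari and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Softw. Eng.* 2(3), 1976.

[6] T. Geibinger, R. Jaakkola, A. Kuusisto, X. Liu and M. Vilander. Why this and not that? A logic-based framework for contrastive explanations. arXiv:2507.08454, 2025.

[7] J. Goldsmith, M. Hagen and M. Mundhenk. Complexity of DNF minimization and isomorphism testing for monotone formulas. *Inf. Comput.* 206(6), 2008.

[8] R. Ilango, B. Loff and I. C. Oliveira. NP-hardness of circuit minimization for multi-output functions. In *CCC*, 2020.

[9] R. Jaakkola. Propositional formula minimization is $\Sigma_2^p$-complete under many-one reductions. arXiv:2610.34516, 2026.

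[10] P. Koopmann, Y. Mahmood, A.-C. Ngonga Ngomo and B. Tiwari. Can you tell the difference? Contrastive explanations for ABox entailments. arXiv:2511.11281, 2025.

[11] M. Krivelevich and B. Sudakov. Pseudo-random graphs. In *More Sets, Graphs and Numbers*, Springer, 2006.

[12] S. R. Mahaney. Sparse complete sets for NP: solution of a conjecture of Berman and Hartmanis. *J. Comput. Syst. Sci.* 25(2), 1982.

[13] Y. Mahmood, A. Sharma, A.-C. Ngonga Ngomo and B. Tiwari. Rethinking explanations: formalizing contrast in description logics. arXiv:2605.01442, 2026.

[14] OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, 2026.

[15] W. V. Quine. Two theorems about truth functions. *Bol. Soc. Mat. Mexicana* 10, 1953.

[16] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27(3), 1998.

[17] R. L. Rudell. Multiple-valued logic minimization for PLA synthesis. Memorandum UCB/ERL M86/65, University of California, Berkeley, 1986.

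[18] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.

[19] C. Umans. The minimum equivalent DNF problem and shortest implicants. *J. Comput. Syst. Sci.* 63(4), 2001.
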